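# Bad local minima are collapsed or pinned: Data independent training error guarantees without dropout noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove training error guarantees at the local minima of ordinary ReLU and leaky ReLU networks. The $N$ inputs in $\mathbb R^{d_0}$ are arbitrary up to a Gaussian perturbation, the targets are arbitrary, and there is no noise inside the network. For one hidden layer and whitened inputs we obtain a dichotomy, valid simultaneously at all differentiable local minima and all widths. Either the network fits all but an $\epsilon$ fraction of the samples exactly, or its hidden units have collapsed near fewer than $(1+\epsilon)N/d_0$ lines. The threshold $N/d_0$ is sharp. The guarantee extends to non-differentiable minima, at the cost of one weight for each sample on a unit's kink. It also extends to several outputs and to deep networks with narrow upper layers. The main tool is a rank bound for activation patterns that holds even when the weights are chosen after the data.

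## 1 Introduction

Neural networks often reach a low training error as soon as they have about as many weights as there are samples. Soudry and Carmon [1] proposed an explanation. They showed that in a leaky ReLU network with $d_0$ inputs and $d_1$ hidden units, every differentiable local minimum (DLM) has zero error once $d_0d_1\ge N$, for almost every dataset. Their model, however, multiplies each activation by a separate noise variable for each sample. They expected the conclusion to survive without this noise when the activations vary enough. They left open both a sufficient condition of this kind and the treatment of non-differentiable points.

Some condition is needed. Without noise, a bad minimum of a small network can be copied into a large one by duplicating units. The question is whether an over-parametrized network has bad minima of any other kind. Results about random weights, or about most activation regions (section 2), do not answer it, because training selects the weights using the data.

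In this work we give a guarantee that holds over the whole weight space. Choose any hidden units whose directions are pairwise separated and which are not saturated on the data. Count their incoming weights, and subtract one for each sample on the kink of one of them. If this count exceeds $N$ with some slack, the local minimum fits all but $\epsilon N$ samples exactly (Theorem 4). Thus, on whitened inputs, a DLM can be bad only if its units have collapsed onto too few directions (Corollary 5). In particular, about $N/(d_0\cos^2\alpha)$ units that stay within an angle $\alpha<90^\circ$ of a random initialization rule out bad DLMs (Corollary 6). Theorem 7 treats several outputs and several hidden layers, with no weights frozen.

We use smoothed analysis [2], applied to the inputs alone. The main difficulty is that the network has more weights than samples, so uniform convergence does not apply to it. We apply uniform convergence only to small subfamilies of units. We then show that, outside the events controlled in this way, a loss of rank is so unlikely that a union bound over all the weights is affordable.

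## 2 Related work

Splitting units creates critical points and local minima in wider networks [3, 4]. For piecewise linear activations, bad local minima exist on essentially any dataset that a linear model cannot fit [5, 6]. Non-differentiable minima of such networks were studied in [7]. Guarantees at all suitably non-degenerate critical points are available when some layer has about $N$ units [8], which takes about $d_0N$ weights if it is the first layer.

With a nearly linear number of weights, the noise-free results we know of concern typical weights. Soudry and Hoffer [9] showed that activation regions containing bad DLMs have vanishing volume, for Gaussian inputs with $d_0=\tilde\Omega(\sqrt N)$ and $d_1=\tilde\Omega(N/d_0)$. Karhadkar et al. [10] showed that most activation patterns contain no bad DLM. The smallest eigenvalue of the tangent kernel at a random initialization was bounded in [11, 12, 13]. These results leave an exceptional set of weights, and do not say whether a given trained network belongs to it. We describe this set geometrically, with no logarithmic loss in the number of weights.

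We borrow three ideas. Xie, Liang and Song [14] proposed that diversity of the units controls the quality of critical points. They considered spherical inputs and measured diversity by a discrepancy from the uniform distribution. Our condition is only pairwise separation, so the units may all lie in a small cap or in a subspace of dimension $O(\log N)$. The passage from bad minima to low-rank submatrices of the activation pattern follows [1, 9]. Finally, we encode a data-dependent subspace by a subset of the samples, as in sample compression [15].

## 3 Preliminaries

**Model.** The training set consists of inputs $X=[x_1,\dots,x_N]\in\mathbb R^{d_0\times N}$ and targets $y_n\in\mathbb R^{d_L}$. The network is
$$f(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad W_l\in\mathbb R^{d_l\times d_{l-1}} .$$
As in [1], there are no biases. Unit $i$ of the first layer has incoming weights $w_i$ (a row of $W_1$) and outgoing weights $v_i$ (a column of $W_2$). We write $u_{in}=\langle w_i,x_n\rangle$ and $\hat w=w/\|w\|$.

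**Activations.** We take $\sigma(u)=\max(u,su)$ with $0\le s<1$, so $s=0$ is the ReLU. Slopes $a_{in}$ are *admissible* if $a_{in}=1$ when $u_{in}>0$, $a_{in}=s$ when $u_{in}<0$, and $a_{in}\in[s,1]$ when $u_{in}=0$. In the last case we say that sample $n$ *pins* unit $i$. Let $\kappa_i$ be the number of samples that pin unit $i$. By a DLM we mean a local minimum at which no hidden unit has zero input on any sample.

**Smoothed inputs.** We assume
$$x_n=\bar x_n+\tau g_n,$$
where $\bar X=[\bar x_1,\dots,\bar x_N]$ is arbitrary, $\tau>0$, and the $g_n$ are independent standard Gaussian vectors. The targets are arbitrary and may depend on $X$. We fix $\gamma>0$ and assume $N^\gamma\le d_0\le N^{1-\gamma}$.

The parameters $s,\gamma,L$, and the parameters $\epsilon,\delta\in(0,1)$ and $B,K,q\ge1$ below, are constants. *With high probability* (w.h.p.) means with probability tending to 1 as $N\to\infty$, uniformly in $\bar X$ and $d_0$.

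**Separated and responsive units.** Nonzero vectors $w_i$ are *$\delta$-separated* if $|\langle\hat w_i,\hat w_j\rangle|\le1-\delta$ for $i\ne j$. A nonzero vector $w$ is *$B$-responsive* if
$$\frac1N\sum_n\langle\hat w,x_n\rangle^2\le B^2\tau^2 .$$
This excludes units whose input is so large that the perturbation cannot switch them.

The Gaussian matrix $[g_1,\dots,g_N]$ has norm at most $3\sqrt N$ w.h.p. So if $\tau$ is a constant and the inputs are *whitened*, meaning $\bar X\bar X^\top\preceq N\,\mathrm{Id}$, then w.h.p. every nonzero vector is $(3+1/\tau)$-responsive. Any dataset can be whitened by a linear change of coordinates before it is perturbed.

**Loss function.** The errors are $e_n=f(x_n)-y_n$, and
$$\mathrm{MSE}=\frac1{2N}\sum_n\|e_n\|^2,\qquad S=\{n:e_n\ne0\}.$$
Thus $S$ is the set of samples that are not fitted exactly.

## 4 Single hidden layer

Let $L=2$ and $d_2=1$. We start with the equations satisfied by a local minimum.

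**Lemma 1.** *At every local minimum there are admissible slopes such that*
$$\sum_n a_{in}e_nx_n=0\quad\text{for every unit } i.\tag{4.1}$$

*Proof.* If $v_i\neq0$, zero belongs to the Clarke subdifferential of the MSE with respect to $w_i$. By the sum and chain rules [16], each element of this set has the form $\frac{v_i}N\sum_na_{in}e_nx_n$ with admissible slopes.

If $v_i=0$, moving $w_i$ to a nearby $w$ does not change the outputs, and gives another local minimum. Differentiating in $v_i$ there gives $\sum_ne_n\sigma(\langle w,x_n\rangle)=0$ for all such $w$. Differentiating this identity in $w$, inside an adjacent activation region, gives (4.1). ∎

In matrix form, (4.1) says $XZ^\top=0$ with $Z_{in}=a_{in}e_n$. For generic inputs, this limits the rank of $Z$.

**Lemma 2.** *Let $Z:\mathbb R^p\to\mathbb R^{k\times N}$ be a polynomial map. For almost every $X$, each $\theta$ with $XZ(\theta)^\top=0$ satisfies $d_0\operatorname{rank}Z(\theta)\le p$.*

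*Proof.* Fix $r>p/d_0$ and an $r\times r$ minor of $Z$. Where this minor is nonzero, the equation expresses $r$ columns of $X$ as smooth functions of $\theta$ and of the other columns. So $X$ lies in a smooth image of an open set of dimension $p+d_0(N-r)<d_0N$, which has measure zero. There are finitely many minors. ∎

It remains to show that the slope matrix has high rank on $S$. In [1] the dropout noise supplies the rank. Here it must come from the activation pattern, although both the weights and $S$ depend on the data. The next lemma is our main technical result, and is proved in the appendix.

We state it with multipliers, for use in section 5. Call nonzero vectors $v_1,\dots,v_k\in\mathbb R^q$ *$(\eta,\delta)$-spread* if, for each unit vector $c$, at most $\eta k$ of them satisfy $|\langle\hat v_i,c\rangle|<\delta$. This always holds when $q=1$.

**Lemma 3.** *W.h.p. the following holds simultaneously for all*

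- *integers $k$ with $N/d_0\le k\le KN/d_0$,*
- *$\delta$-separated, $B$-responsive $w_1,\dots,w_k$, with any admissible slopes,*
- *$(\epsilon/8,\delta)$-spread $v_1,\dots,v_k\in\mathbb R^q$,*
- *sets $S$ of at least $\epsilon N$ samples, and nonzero vectors $c_n\in\mathbb R^q$, $n\in S$.*

*The matrix $\big(a_{in}\langle v_i,c_n\rangle\big)_{i\le k,\,n\in S}$ has rank greater than $(1-\epsilon)k$.*

Combining the three lemmas gives our main result.

**Theorem 4.** *W.h.p. the following holds for every width $d_1$, all targets, and every local minimum of the MSE, differentiable or not. Suppose that some set $I$ of $\delta$-separated, $B$-responsive units satisfies*
$$\sum_{i\in I}\big((1-\epsilon)d_0-\kappa_i\big)\ge N.\tag{4.2}$$
*Then all but at most $\epsilon N$ samples are fitted exactly, and $\mathrm{MSE}\le\frac\epsilon2\max_ny_n^2$.*

At a DLM, condition (4.2) is simply $(1-\epsilon)d_0|I|\ge N$. Nothing is assumed about the units outside $I$.

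*Proof.* Discard the units whose term in (4.2) is negative. For the others, the numbers $m_i=(1-\epsilon/2)d_0-\kappa_i$ lie in $[\epsilon d_0/2,d_0]$ and sum to at least $N$. Take a minimal subfamily with $\sum m_i\ge N$. Its size $k$ satisfies $N/d_0\le k\le3N/(\epsilon d_0)$.

Suppose $|S|>\epsilon N$, and let $Z=(a_{in}e_n)$ be the $k\times N$ matrix given by Lemma 1 for this subfamily. Apply Lemma 3 with $\epsilon/2$ in place of $\epsilon$, with $q=1$, and with multipliers $v_i=1$ and $c_n=e_n$. It gives
$$d_0\operatorname{rank}Z>(1-\epsilon/2)d_0k\ge N+\sum_i\kappa_i .$$
On the other hand, once the signs of the $u_{in}$ are fixed, $Z$ is a polynomial in the $N$ errors and the $\sum_i\kappa_i$ undetermined slopes. There are finitely many sign patterns, so almost surely Lemma 2 applies to all of them. It gives $d_0\operatorname{rank}Z\le N+\sum_i\kappa_i$, a contradiction.

Finally, stationarity under scaling of $W_2$ gives $\sum_ne_nf(x_n)=0$. Hence $\|e\|^2=-\sum_{n\in S}e_ny_n$, and by Cauchy–Schwarz $\|e\|^2\le\sum_{n\in S}y_n^2$. ∎

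For whitened inputs we obtain a statement with no hypothesis on the weights.

**Corollary 5.** *Let the inputs be whitened and let $\tau>0$ be any constant. W.h.p., for every width and all targets, every DLM satisfies one of the following:*

1. *All but at most $\epsilon N$ samples are fitted exactly.*
2. *There are fewer than $(1+\epsilon)N/d_0$ unit vectors $z_j$ such that every hidden unit has $|\langle\hat w_i,z_j\rangle|>1-\delta$ for some $j$.*

*Proof.* Let the $z_j$ be the directions of a maximal $\delta$-separated set of units. If there are at least $(1+\epsilon)N/d_0$ of them, apply Theorem 4 with $\epsilon/2$. ∎

Collapse requires the units to move far from their initialization. Suppose the pairwise inner products of the initial directions $\hat w_i^0$ are at most $\mu=o(1)$ in absolute value. This holds w.h.p. for Gaussian initialization when $\log d_1=o(d_0)$.

**Corollary 6.** *In the setting of Corollary 5, fix an angle $\alpha<90^\circ$. W.h.p., every DLM in which at least $(1+\epsilon)N/(d_0\cos^2\alpha)$ units are within angle $\alpha$ of their initial directions fits all but at most $\epsilon N$ samples exactly.*

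*Proof.* Apply Corollary 5 with $\epsilon/3$ and a small $\delta$, and suppose the second alternative holds. If $p$ of the given units are near the same $z_j$, each has $|\langle\hat w_i^0,z_j\rangle|\ge\cos\alpha-\sqrt{2\delta}$. The Gram matrix of their initial directions has norm at most $1+p\mu$, so
$$p(\cos\alpha-\sqrt{2\delta})^2\le1+p\mu .$$
For small $\delta$ and large $N$ this gives $p\le(1+\epsilon/3)/\cos^2\alpha$. The number of given units is then less than $(1+\epsilon/3)^2N/(d_0\cos^2\alpha)$, a contradiction. ∎

These results are tight in several respects. Near a point with no pinned unit, the MSE is a convex function of $\operatorname{diag}(W_2)W_1$, as noted in [1]. So any solution $e$ of (4.1) makes that point a DLM for the targets $y_n=f(x_n)-e_n$.

- *The threshold is sharp.* If $d_0d_1<N$, the solutions of (4.1) form a subspace of dimension at least $N-d_0d_1$. A vertex of its intersection with $[-1,1]^N$ has at least that many coordinates equal to $\pm1$. Taking $W_2$ small, we get a DLM with $|y_n|\le2$ and $\mathrm{MSE}\ge\frac12(1-d_0d_1/N)$, however well separated the units are.
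- *Separation is needed.* Duplicating units leaves (4.1) unchanged, so this bad DLM persists at every larger width.
- *Responsiveness is needed.* If all $\bar x_n$ equal one sufficiently long vector, many separated units can have negative input on every sample. Together they contribute at most $d_0$ equations to (4.1).
- *Exceptional samples are needed.* For the ReLU, choose the signs of the $w_i$ so that every unit is silent on $x_1$. This preserves separation and responsiveness, and leaves $e_1$ unconstrained.

## 5 Multiple hidden layers

We now allow any fixed depth and several outputs. We take the upper layers to be narrow and pyramidal, $q=d_2\ge d_3\ge\dots\ge d_L$ with $q$ constant. If $L\ge3$ we also assume $s>0$. The case $L=2$ is a network with one hidden layer and $q$ outputs. The rank condition below is the one used for pyramidal networks in [8].

**Theorem 7.** *Let $k=\lceil(1+\epsilon)d_LN/d_0\rceil$. W.h.p. the following holds for every width $d_1$, all targets, and every DLM at which $W_3,\dots,W_L$ have full row rank. Suppose that $k$ units of the first layer are $\delta$-separated and $B$-responsive, and that their outgoing weights are $(\epsilon/32,\delta)$-spread. Then all but at most $\epsilon N$ samples are fitted exactly, in all outputs.*

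*Proof.* Let $D_{l,n}$ be the diagonal matrix of slopes of layer $l$ on sample $n$. The error propagated back to the input of the second layer is
$$c_n=D_{2,n}W_3^\top\cdots D_{L-1,n}W_L^\top e_n\in\mathbb R^q,$$
with $c_n=e_n$ if $L=2$. Each factor is injective, so $c_n\ne0$ exactly when $n\in S$. Stationarity with respect to the incoming weights of the $k$ units reads $XZ^\top=0$, where $Z_{in}=a_{in}\langle v_i,c_n\rangle$.

For a fixed activation pattern, $Z$ is a polynomial in the errors, the $k$ vectors $v_i$, and $W_3,\dots,W_L$. Lemma 2, applied to all patterns, gives
$$d_0\operatorname{rank}Z\le d_LN+qk+Lq^2=(1+o(1))\,d_LN .$$
If $|S|>\epsilon N$, Lemma 3 with $\epsilon/4$ gives $d_0\operatorname{rank}Z>(1-\epsilon/4)d_0k\ge(1+\epsilon/2)d_LN$, a contradiction. ∎

The requirement is again about one weight for each scalar target.

## 6 Discussion

The parameter count of [1] remains correct for ordinary networks, provided that nearly parallel units are counted once, saturated units and pinned weights are not counted, and a small fraction of the samples is exempt. The guarantee is simultaneous over all weights and targets. It therefore applies to any local minimum returned by a training procedure, however far the weights have moved. Its hypothesis can be checked on a given family of trained units.

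The quadratic loss is not essential. For any continuously differentiable convex loss, let $e_n$ be its derivative at sample $n$. The proofs then show that all but $\epsilon N$ samples attain their individual minimum loss.

Several limitations remain. The results are asymptotic, and our proof needs $N$ to be very large in terms of $\epsilon$, $\delta$ and $B$. For whitened data the perturbation is an arbitrarily small constant, whereas the noise in [1] may be infinitesimal. Theorem 7 uses only the weights of the first layer, and wide upper layers remain open. Finally, we do not prove that gradient methods avoid collapse or pinning. Theorem 4 shows that, for one hidden layer on whitened smoothed inputs, these are the only two ways in which an over-parametrized network can end at a bad local minimum.

# Appendix

This appendix proves Lemma 3. Rescale the inputs so that $\tau=1$, and write $d=d_0$. Throughout, $N$ is large, $N/d\le k\le KN/d$, and $C$ denotes constants depending only on the fixed parameters. Set
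$$t=N^{\gamma/100},\qquad\vartheta_0=t^3/k,\qquad\vartheta=t^5/k,\qquad\vartheta_1=t^6/k .$$
Then $t^{100}\le\min(k,d)$ and $k\le N$.

In appendices A and B we consider a single sample $x=\bar x+g$ and fixed $\delta$-separated unit vectors $w_1,\dots,w_k$. Put $u_i=\langle w_i,x\rangle$. Let $a_i(x)=1$ if $u_i>0$, and $a_i(x)=s$ otherwise. Define
$$\Sigma_1(x)=\{i:|u_i|\le\vartheta_1\},\qquad x'=\bar x+\sqrt{1-\vartheta^2}\,g+\vartheta\xi,$$
where $\xi$ is an independent standard Gaussian vector. Thus $x'$ is a nearby point with the same law as $x$. Unit $i$ *flips* if $a_i(x')\ne a_i(x)$.

We use three elementary facts.

**(F1)** A bivariate normal density with unit variances, arbitrary means, and correlation $|\rho|\le1-\delta/2$ is bounded by $C$. So are its first derivatives in its arguments and in $\rho$.

**(F2)** If $\Pi$ is an orthogonal projection of rank $D$, at most $(3/\sqrt\delta)^D$ of the $w_i$ satisfy $\|w_i-\Pi w_i\|\le\sqrt\delta/2$. Indeed, $\|w_i-w_j\|^2\ge2\delta$, so the projections of these vectors are at least $\sqrt\delta$ apart in the unit ball of $\mathbb R^D$.

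**(F3)** Among at most $N$ independent events, each of probability at most $p$, at least $\eta N$ occur with probability at most $2^Np^{\eta N}$.

## A Small perturbations flip many units

Fix a constant $Q$, and let $I\subseteq\{1,\dots,k\}$. Call $x$ *mobile for $I$* if
$$\mathbb P_\xi(\text{fewer than } t\text{ units of } I\text{ flip})\le N^{-Q}.$$
This property involves only the weights of the units in $I$.

**Lemma 8.** *Fix $Q$ and $B'$. Suppose $|I|\ge k/\log^2N$, and $|\langle w_i,\bar x\rangle|\le B'$ for at least half of the $i\in I$. Then $x$ is mobile for $I$ with probability $1-o(1)$, uniformly in $\bar x$, $k$ and the weights.*

*Proof.* Replace $I$ by its subset with $|\langle w_i,\bar x\rangle|\le B'$, which suffices. Put
$$m=\vartheta_0|I|=t^{3-o(1)},\qquad\Sigma_0=\{i\in I:|u_i|\le\vartheta_0\},\qquad z=\sum_{i\in\Sigma_0}\operatorname{sign}(u_i)\,w_i .$$

*Step 1: with probability $1-o(1)$, $|\Sigma_0|\ge m/\log N$.* Fix $\eta>0$ and an integer $D$. Let $\Pi$ project onto the top $D$ eigenvectors of $|I|^{-1}\sum_{i\in I}w_iw_i^\top$, and put $r_i=w_i-\Pi w_i$. This matrix has trace 1, so the squares of its remaining eigenvalues sum to at most $1/D$. That is,
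$$|I|^{-2}\sum_{i,j\in I}\langle r_i,r_j\rangle^2\le1/D.\tag{A.1}$$

By Markov's inequality, with probability at least $1-\eta$, at least half of the $i\in I$ have $|\langle\Pi w_i,g\rangle|\le\sqrt{2/\eta}$. By (F2), all but a bounded number of these also have $\|r_i\|\ge\sqrt\delta/2$. For such $i$, the density of $u_i$ given $\Pi g$ is bounded below on $[-1,1]$. Hence, on this event,
$$\mathbb E\big[\,|\Sigma_0|\ \big|\ \Pi g\big]\ge c_1m,$$
where $c_1>0$ depends on $\eta,\delta,B'$ but not on $D$.

For $i\ne j$, let $p(\rho)$ be the probability of $[-\vartheta_0,\vartheta_0]^2$ under the normal law with the means of $(u_i,u_j)$, unit variances and correlation $\rho$. Then
$$\mathbb E\operatorname{Cov}\big(1_{i\in\Sigma_0},1_{j\in\Sigma_0}\,\big|\,\Pi g\big)=p\big(\langle w_i,w_j\rangle\big)-p\big(\langle w_i,w_j\rangle-\langle r_i,r_j\rangle\big)\le C\vartheta_0^2|\langle r_i,r_j\rangle| .$$
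If $|\langle r_i,r_j\rangle|\le\delta/2$, the inequality follows from the derivative bound in (F1). Otherwise it follows from $p(\langle w_i,w_j\rangle)\le C\vartheta_0^2$.

By (A.1) and Cauchy–Schwarz, $\mathbb E\operatorname{Var}(|\Sigma_0|\mid\Pi g)\le m+Cm^2/\sqrt D$. Chebyshev's inequality now gives
$$\mathbb P\big(|\Sigma_0|<c_1m/2\big)\le\eta+\frac4{c_1^2}\Big(\frac1m+\frac C{\sqrt D}\Big).$$
Let $N\to\infty$, then $D\to\infty$, then $\eta\to0$.

*Step 2: with probability $1-o(1)$, $\|z\|\le\sqrt m\log N$ and $\max_i|\langle w_i,g\rangle|\le\log N$.* The second claim is a Gaussian tail bound. For the first, let $\chi(u)=\operatorname{sign}(u)1_{|u|\le\vartheta_0}$. Since $\chi$ integrates to zero, (F1) gives $|\mathbb E\chi(u_i)\chi(u_j)|\le C\vartheta_0^3$ for $i\ne j$. Therefore
$$\mathbb E\|z\|^2\le m+C|I|^2\vartheta_0^3\le m+Ct^9/k\le2m,$$
and Markov's inequality applies.

*Step 3: every $x$ that satisfies Steps 1 and 2, and has all $u_i\neq0$, is mobile.* We claim that, except with probability $N^{-Q}$ over $\xi$,
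$$\max_i|\langle w_i,\xi\rangle|\le\log N,\qquad|\langle z,\xi\rangle|\le\|z\|\log N,\qquad\frac1{|\Sigma_0|}\sum_{i\in\Sigma_0}\langle w_i,\xi\rangle^2\ge\frac1t.\tag{A.2}$$
The first two bounds fail with probability smaller than any power of $N$.

For the third, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $|\Sigma_0|^{-1}\sum_{i\in\Sigma_0}w_iw_i^\top$. By the exponential Markov inequality, the bound fails with probability at most
$$\mathrm e\prod_j(1+2t\lambda_j)^{-1/2}.$$
Fix an integer $D>400(Q+1)/\gamma$. If $\lambda_D\ge t^{-1/2}$, this is at most $\mathrm e\,t^{-D/4}\le\mathrm eN^{-Q-1}$. Otherwise $\log(1+2t\lambda_j)\ge\sqrt t\,\lambda_j$ for $j>D$. By (F2), $\sum_{j>D}\lambda_j\ge\delta/8$, so the probability is at most $\exp(1-\delta\sqrt t/16)$. This proves the claim.

Assume (A.2), and put $\zeta_i=\operatorname{sign}(u_i)\langle w_i,\xi\rangle$ for $i\in\Sigma_0$. Then
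$$\sum_i|\zeta_i|\ge\frac{|\Sigma_0|}{t\log N}\ge t^{2-o(1)},\qquad\Big|\sum_i\zeta_i\Big|=|\langle z,\xi\rangle|\le t^{3/2+o(1)} .$$
So the negative parts of the $\zeta_i$ sum to at least $|\Sigma_0|/(3t\log N)$. Each is at most $\log N$. Hence at least $|\Sigma_0|/(6t\log^2N)\ge t$ indices have $\zeta_i\le-1/(6t\log N)$. For each of them,
$$\operatorname{sign}(u_i)\langle w_i,x'\rangle\le\vartheta_0+\vartheta^2\log N-\frac{\vartheta}{6t\log N}<0,$$
so the unit flips. ∎

## B Regular samples rarely satisfy many linear relations

Let $I\subseteq\{1,\dots,k\}$ and let $H$ be a graph on $\{1,\dots,k\}$. Call $x$ *regular for $(I,H)$* if:

- **(R1)** $x$ is mobile for $I$;
- **(R2)** $|\Sigma_1(x)|\le t^7$;
- **(R3)** every matching of $H$ inside $\Sigma_1(x)$ has fewer than $\sqrt t$ edges.

**Lemma 9.** *Fix $\beta>0$. Let $M$ be a deterministic matrix with $0\preceq M\preceq\mathrm{Id}_k$ and $M_{ii}\ge\beta$ for $i\in I$. Suppose $H$ contains every pair $i\neq j$ with $|M_{ij}|\ge t^{-14}$. Let $E$ be the set of $x$ that are regular for $(I,H)$ and satisfy $a(x)^\top Ma(x)\le\sqrt t$. Then $\mathbb P(x\in E)\le2N^{-Q/2}$.*

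*Proof.* Suppose that $x,x'\in E$, and that all $|\langle w_i,g\rangle|$ and $|\langle w_i,\xi\rangle|$ are at most $\log N$. The latter fails with probability at most $N^{-Q}$. Then $|\langle w_i,x'-x\rangle|<\vartheta_1$ for all $i$. So the vector
$$\Delta=\frac{a(x')-a(x)}{1-s}\in\{0,\pm1\}^k$$
is supported on $\Sigma_1(x)$. Also $\|M^{1/2}\Delta\|\le Ct^{1/4}$, by the triangle inequality.

Take a maximal matching of $H$ inside $\Sigma_1(x)$. Obtain $\Delta'$ from $\Delta$ by setting its coordinates on the matched vertices to zero. By (R3) there are at most $2\sqrt t$ such vertices, so $\|M^{1/2}\Delta'\|\le Ct^{1/4}$. The support of $\Delta'$ contains no edge of $H$, and has size at most $t^7$ by (R2). If $F$ units of $I$ flip, it follows that
$$C\sqrt t\ge\Delta'^\top M\Delta'\ge\beta(F-2\sqrt t)-t^{14}\cdot t^{-14}.$$
Hence $F<t$. By (R1), this has conditional probability at most $N^{-Q}$ given $x\in E$. We conclude that $\mathbb P(x,x'\in E)\le2N^{-Q}$.

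The Gaussian parts of $x$ and $x'$ have correlation $\sqrt{1-\vartheta^2}\ge0$. They can therefore be realized as conditionally independent and identically distributed, given a common Gaussian component. By Jensen's inequality, $\mathbb P(x,x'\in E)\ge\mathbb P(x\in E)^2$. ∎

## C Most samples are regular, for all weights

We return to the $N$ samples. Regularity of $x_n$ is defined with respect to its own center $\bar x_n$. Let $\mathcal W$ be the set of unit vectors with $\|\bar X^\top w\|\le(B+3)\sqrt N$. Fix an $N^{-3}$-net $\mathcal N\subseteq\mathcal W$ for the norm
$$\big(\|w\|^2+\|\bar X^\top w\|^2/N\big)^{1/2}.$$
By a volume bound we may take $|\mathcal N|\le N^{4d}$.

There are $N^{O(N)}$ choices of $k$ vectors from $\mathcal N$, but only $\mathrm e^{o(N)}$ choices of $O(k/\log^2N)$ vectors. The proof of the next lemma takes union bounds only over families of the smaller size.

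**Lemma 10.** *Fix $\eta>0$ and $Q$. W.h.p. the following holds for every $k$, all $\delta$-separated $w_1,\dots,w_k\in\mathcal N$, every $I$ of size $\lceil k/\log^2N\rceil$, and every graph $H$ of maximum degree at most $t^{28}$.*

1. *Each of (R1), (R2), (R3) fails for at most $\eta N$ samples.*
2. *At most $KN\log^2N$ pairs $(i,n)$ have $|\langle w_i,x_n\rangle|\le1/N$.*

*Proof.* All failure probabilities below are $o(1/N)$, so we may fix $k$.

*(R1).* Fix $(w_i)_{i\in I}$ and put $B'=2(B+3)/\sqrt\eta$. By the definition of $\mathcal W$, at most $\eta N/2$ samples have $|\langle w_i,\bar x_n\rangle|>B'$ for more than half of the $i\in I$. By Lemma 8, each other sample violates (R1) with probability $o(1)$, independently. By (F3), more than $\eta N/2$ of them do so with probability at most $\mathrm e^{-N}$. Take a union bound over the $\mathrm e^{o(N)}$ families $(w_i)_{i\in I}$.

*(R2) and part 2.* For a fixed unit vector $w$, the number of samples with $|\langle w,x_n\rangle|\le h$ is a sum of independent indicators with mean at most $hN$. By Chernoff's bound it exceeds any $r\ge6hN$ with probability at most $2^{-r}$. Use
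$$(h,r)=(\vartheta_1,\,6\vartheta_1N)\qquad\text{and}\qquad(h,r)=(1/N,\,d\log^2N).$$
In both cases $r\ge d\log^2N$, which allows a union bound over $\mathcal N$. Summing the second bound over the $k$ units gives part 2. Summing the first gives $\sum_n|\Sigma_1(x_n)|\le6t^6N$, so (R2) fails for at most $6N/t$ samples.

*(R3).* Consider a separated family of at most $2k/\log^2N$ vectors from $\mathcal N$, together with a graph on it of maximum degree at most $t^{28}$. The number of such objects is at most
$$\exp\big(CN/\log N+Ckt^{28}\log N\big)=\mathrm e^{o(N)},$$
since $k\le KN/t^{100}$. For a fixed object and sample, (F1) shows that $\Sigma_1(x_n)$ contains an edge with probability at most $Ckt^{28}\vartheta_1^2=Ct^{40}/k=o(1)$. By (F3), except with probability $\mathrm e^{-N}$, this happens for at most $\eta N$ samples, for every such object.

Assume this event, and take any $w_1,\dots,w_k$ and $H$ as in the statement. Choose $J\subseteq\{1,\dots,k\}$ by keeping each index independently with probability $1/\log^2N$. If $x_n$ violates (R3), then $J\cap\Sigma_1(x_n)$ contains an edge of $H$, except with probability $(1-\log^{-4}N)^{\sqrt t}\le N^{-2}$. So some $J$ of size at most $2k/\log^2N$ has this property for every violating sample. Applying the previous paragraph to $J$ and the induced graph shows that there are at most $\eta N$ violating samples. ∎

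## D Rank of the activation pattern: proof of Lemma 3

We may assume that the $w_i$, $v_i$ and $c_n$ have norm 1, since normalizing them does not change the rank. Define $c_n$ arbitrarily for $n\notin S$.

Fix two nets of the unit sphere of $\mathbb R^q$: an $N^{-3}$-net $\mathcal N_q$ of size at most $N^{4q}$, and a $\delta/4$-net $\mathcal C$ of constant size. Put
$$\eta=\frac{\epsilon}{5(|\mathcal C|+3)},\qquad Q=\frac{2(4K+8q+2)}{\eta},\qquad\lambda=d\log^3N .$$
We use Lemmas 9 and 10 with $\delta/2$ in place of $\delta$.

*Step 1: a union bound over all weights.* A *configuration* consists of:

- an integer $k$ and $\delta/2$-separated vectors $w_1,\dots,w_k\in\mathcal N$;
- $(\epsilon/8,\delta/2)$-spread vectors $v_1,\dots,v_k\in\mathcal N_q$;
- vectors $c_1,\dots,c_N\in\mathcal N_q$;
- a set $R$ of samples.

There are at most $N^{(4K+8q+1)N}$ configurations. For each, define
$$\Lambda_n=\operatorname{diag}\big(\langle v_i,c_n\rangle\big)_{i\le k},\qquad z_n=\Lambda_na(x_n),\qquad M=\lambda\Big(\lambda\,\mathrm{Id}+\sum_{n\in R}z_nz_n^\top\Big)^{-1}.$$
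Then $0\preceq M\preceq\mathrm{Id}$, and $M$ depends only on the samples in $R$. Let $H$ consist of the pairs $i\ne j$ with $|M_{ij}|\ge t^{-14}$. Since $\sum_jM_{ij}^2\le1$, its maximum degree is at most $t^{28}$.

Suppose $\operatorname{tr}M\ge\epsilon k/2$. Then at least $\epsilon k/4$ indices have $M_{ii}\ge\epsilon/4$. For each $c\in\mathcal C$, at least $\epsilon k/8$ of these also have $|\langle v_i,c\rangle|\ge\delta/2$. Let $I_c$ consist of the first $\lceil k/\log^2N\rceil$ such indices. Assign to sample $n$ the set $I(n)=I_c$, where $c$ is a point of $\mathcal C$ nearest to $c_n$.

The matrix $\Lambda_nM\Lambda_n$ satisfies the hypotheses of Lemma 9 for $(I(n),H)$, with $\beta=\epsilon\delta^2/64$. Condition on the samples in $R$. For $n\notin R$, the events
$$x_n\text{ is regular for }(I(n),H)\quad\text{and}\quad z_n^\top Mz_n\le\sqrt t$$
are independent, and each has probability at most $2N^{-Q/2}$. By (F3), at least $\eta N$ of them occur with probability at most $4^NN^{-(4K+8q+2)N}$. This allows a union bound over all configurations.

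By Lemma 10, at most $(|\mathcal C|+2)\eta N$ samples fail to be regular for their pair $(I(n),H)$. We conclude that w.h.p., for every configuration,
$$\operatorname{tr}M\ge\epsilon k/2\quad\Longrightarrow\quad\#\{n\notin R:\ z_n^\top Mz_n\le\sqrt t\}\le\epsilon N/5.\tag{D.1}$$
From now on assume (D.1), the conclusion of Lemma 10, and $\|[g_1,\dots,g_N]\|\le3\sqrt N$. We argue for a fixed dataset with these properties.

*Step 2: rounding a counterexample.* Suppose that the matrix in Lemma 3 has rank at most $(1-\epsilon)k$. Let $P$ be the orthogonal projection onto the complement of its column space, so $\operatorname{tr}P\ge\epsilon k$.

Every $B$-responsive unit vector belongs to $\mathcal W$. Round the $w_i$ to $\mathcal N$, and the $v_i$ and $c_n$ to $\mathcal N_q$. The rounded vectors are $\delta/2$-separated and $(\epsilon/8,\delta/2)$-spread, respectively, so together with any $R$ they form a configuration.

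Rounding changes each $\langle w_i,x_n\rangle$ by at most $4N^{-5/2}<1/N$. By part 2 of Lemma 10, at most $KN\log^2N$ slopes change, including those at pinned pairs. Each multiplier changes by at most $2N^{-3}$. All matrix entries lie in $[-1,1]$, and $P$ annihilates the original columns. Therefore
$$\sum_{n\in S}\|Pz_n\|^2\le5KN\log^2N .$$
For any $R\subseteq S$ we have $M\succeq\mathrm{Id}-\lambda^{-1}\sum_{n\in R}z_nz_n^\top$. Using $N/d\le k$, we obtain
$$\operatorname{tr}M\ge\operatorname{tr}(PM)\ge\epsilon k-\frac{5KN}{d\log N}\ge\frac{\epsilon k}2.\tag{D.2}$$

*Step 3: choosing $R$.* Let $R^+$ be a uniformly random subset of $S$ of size $r=\lceil|S|/2\rceil$. Let $n$ be uniform in $R^+$, and put $R=R^+\setminus\{n\}$. Write $h=z_n^\top Mz_n/\lambda$. By the Sherman–Morrison formula,
$$\frac h{1+h}=z_n^\top\Big(\lambda\,\mathrm{Id}+\sum_{j\in R^+}z_jz_j^\top\Big)^{-1}z_n .$$
The right side sums to at most $k$ over $n\in R^+$. By Markov's inequality, it is at most $2k/r$ with probability at least $1/2$. Since $2k/r\le1/2$, in that case $h\le4k/r$, and
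$$z_n^\top Mz_n\le\frac{8\lambda k}{\epsilon N}\le\frac{8K}{\epsilon}\log^3N\le\sqrt t .$$

Given $R$, the index $n$ is uniform in $S\setminus R$, which has at least $|S|/2$ elements. So for some $R\subseteq S$, at least $|S|/4\ge\epsilon N/4$ samples outside $R$ satisfy $z_n^\top Mz_n\le\sqrt t$. Together with (D.2), this contradicts (D.1). ∎
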